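# Maximum Likelihood for Interval Censored Data: Small Masses and Exact Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nonparametric maximum likelihood estimate is computed from interval censored data, very small masses are usually taken to be zero. We ask how small a mass can be without being zero. In the worst case the answer is doubly exponential in the sample size. A periodic set of $8k+3$ intervals has a positive mass below $3\cdot16^{-2^k}$, and no set of $n$ intervals has one below $(n!)^{-2^n}$. Nonzero Lagrange multipliers behave in the same way. For uniform failure times inspected at a Poisson rate proportional to $n$, the smallest positive mass lies between $\exp(-n^C)$ and $\exp(-n^c)$ with probability tending to one, for positive constants $c$ and $C$. Deciding whether a given mass is zero is polynomial time equivalent to PosSLP, the sign problem for arithmetic circuits.

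Keywords: Kuhn-Tucker conditions; PosSLP; Self-consistency; Support.

## 1 Introduction

By *interval censored* data we mean $n$ intervals, each known to contain one failure time. Peto (1973) and Turnbull (1976) showed that the maximum likelihood estimate (MLE) is carried by certain disjoint cells, some of which may receive no mass. Gentleman and Geyer (1993) find the empty cells by setting small masses to zero, restarting Turnbull's algorithm, and checking the Kuhn-Tucker conditions numerically. Later algorithms, such as those of Wellner and Zhan (1997) and Groeneboom, Jongbloed and Wellner (2008), also test optimality to a tolerance. To conclude that a mass is exactly zero, one needs to know how small a nonzero mass or multiplier can be.

For right censored data every positive mass is at least $1/n$. With one inspection per individual it is at least $1/n^2$, because the fitted values are averages of indicators (Groeneboom and Wellner, 1992). Liu and Vandal (2011) bound the mass of a set of cells for general data, but we know of no study of the smallest positive mass. We show that two inspections per individual suffice to make it doubly exponentially small. Separation bounds for polynomial systems (Jeronimo, Perrucci and Tsigaridas, 2013) are of this type. What is new is that such values occur in a well conditioned likelihood that depends only on the order of the endpoints.

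Our lower bound uses facts about critical points due to Varchenko (1995) and Abrams and Kenyon (2017). The complexity result uses the framework of Allender et al. (2009). Circuits have been simulated in other problems by Tarasov and Vyalyi (2008), Etessami and Yannakakis (2010), and Miltzow and Schmiermann (2024). From that literature we take the idea of first producing a tiny number by repeated squaring and then computing at its scale.

## 2 The Likelihood

The data are open intervals $(L_i,R_i)$, $i=1,\dots,n$, with repetitions counted in $n$. A *cell* is a nonempty interval $(L_i,R_k)$ with no endpoint inside it. There are $m\le n$ cells. Let $\mathbf A$ be the matrix whose entry $\alpha_{ij}$ indicates that observation $i$ contains cell $j$. For cell masses $\mathbf p$ put

$$\eta_i=\sum_j\alpha_{ij}p_j,\qquad l(\mathbf p)=\sum_i\log\eta_i,\qquad d_j=\sum_i\frac{\alpha_{ij}}{\eta_i}.$$

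Turnbull's EM step replaces $p_j$ by $p_jd_j/n$. A probability vector is *self-consistent* if all $\eta_i>0$ and $d_j=n$ whenever $p_j>0$. Its *multipliers* are $\mu_j=n-d_j$. It is the MLE $\hat{\mathbf p}$ exactly when none of them is negative (Gentleman and Geyer, 1993). In particular $\hat\eta_i\ge1/n$.

Every cell is the last cell of some observation. Hence each partial sum of a vector $\mathbf z\in\mathbb R^m$ is a sum of distinct coordinates of $\mathbf{Az}$, and in Euclidean norm

$$\|\mathbf z\|\le2n\|\mathbf{Az}\|.\tag{1}$$

Thus $\hat{\mathbf p}$ is unique, as is well known, and the Hessian there has condition number polynomial in $n$.

### 2.1 Networks

It is convenient to draw observations as edges. A *network* is an acyclic directed multigraph with $n$ edges in which every vertex lies on a path from a source $s$ to a sink $t$. For a function $x$ on the vertices and an edge $e$ from $u$ to $v$, write $\Delta_ex=x_v-x_u$. The *equilibrium* is the maximizer of $\sum_e\log\Delta_ex$ subject to $x_s=0$, $x_t=n$ and all $\Delta_ex>0$. It exists and is unique, since the domain is bounded and the objective is strictly concave and tends to $-\infty$ at the boundary.

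Call $1/\Delta_ex$ the *flow* on $e$. Stationarity says that flow is conserved at every vertex except $s$ and $t$. The sum of flow times $\Delta_ex$ over the edges is $n=x_t-x_s$, so the total flow is one.

Now give the vertices distinct times, increasing along edges. The edges become observed intervals, and the cells are the gaps between consecutive vertices. If the equilibrium increases with time, its increments divided by $n$ are $\hat{\mathbf p}$.

We may also identify two consecutive vertices not joined by an edge. If the equilibrium of the resulting network is increasing, it gives a self-consistent estimate with no mass between those vertices. In both cases $d_j/n$ is the flow on the edges that span cell $j$.

### 2.2 A Squaring Block

A *block* has an input pair $(a,b)$, a middle vertex $h$, an output pair $(a',b')$, and eight edges:

$$a\to h,\qquad b\to h,\qquad\text{and two copies each of}\quad a\to a',\quad b\to a',\quad h\to b'.$$

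Suppose that all the flow of a network passes through a block, that no other edge meets $h$, and that no other edge enters $a'$ or $b'$. At equilibrium put

$$\bar x=\frac{x_a+x_b}2,\qquad\varepsilon=\frac{x_b-x_a}2,\qquad\varepsilon'=\frac{x_{b'}-x_{a'}}2,$$

and assume $0<\varepsilon\le1$. Let $f=(1-\theta)/2$ and $g=(1+\theta)/2$ be the flows into $a'$ and $b'$. Then

$$f=\frac2{x_{a'}-x_a}+\frac2{x_{a'}-x_b},\qquad g=\frac1{x_h-x_a}+\frac1{x_h-x_b}=\frac2{x_{b'}-x_h}.$$

The function $\psi(u)=(\sqrt{1+u^2\varepsilon^2}-1)/u$ has $\psi(0+)=0$ and $0<\psi'\le\varepsilon^2/2$ on $(0,\infty)$. Solving the quadratics gives

$$x_{a'}-\bar x=\frac4f+\psi(f/2),\qquad x_h-\bar x=\frac2g+\psi(g),\qquad x_{b'}-\bar x=\frac4g+\psi(g),\tag{2}$$

and so

$$2\varepsilon'+\frac{16\theta}{1-\theta^2}=\psi(g)-\psi(f/2).\tag{3}$$

We consider two ways of continuing the network.

(i) The vertices $a'$ and $b'$ have the same successors, with the same multiplicities. Comparing their outgoing flows shows that $\theta$ and $\varepsilon'$ have the same sign.

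(ii) The vertices $a'$ and $b'$ are identified, with $f$ and $g$ referring to the same edges as before. Then $\varepsilon'=0$.

In both cases $\theta>0$. Indeed, if $-1/3<\theta\le0$, the left side of (3) is nonpositive and the right side is positive. If $\theta\le-1/3$, the left side is at most $-6$ and the right side is at least $-1/4$.

Since $f<1/2<g$, equation (2) gives $x_h<x_{a'}$, and the right side of (3) is at most $\varepsilon^2(1+3\theta)/8$. Hence $2\varepsilon'+15\theta\le\varepsilon^2/8$, and we have shown the following.

**Lemma 1** *Under these assumptions $x_b<x_h<x_{a'}$. In case (i), $0<\varepsilon'\le\varepsilon^2/16$. In case (ii), $0<\theta\le\varepsilon^2/120$.*

## 3 The Smallest Mass

For $k\ge1$ let the data set $D_k$ consist of $(0,1)$, $(3k,3k+2)$, $(3k+1,3k+2)$, and the translates by $0,3,\dots,3k-3$ of

$$(0,2),\ (1,2),\ (0,3),\ (0,3),\ (1,3),\ (1,3),\ (2,4),\ (2,4).$$

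Here $n=8k+3$. The network is a chain of $k$ blocks joining the pairs $(a_i,b_i)=(3i,3i+1)$. Let $\varepsilon_i$ be half the equilibrium gap in pair $i$.

The edge $(0,1)$ forces $\varepsilon_0>0$, so more flow enters the first block from $b_0$ than from $a_0$. That edge therefore has flow $1/(2\varepsilon_0)>1/2$, which means $\varepsilon_0<1$. Case (i) of Lemma 1 now applies to each block in turn. The equilibrium is strictly increasing in time, and

$$0<\varepsilon_i<16^{1-2^i},\qquad i=0,\dots,k.\tag{4}$$

Next identify $a_k$ with $b_k$. Then (4) holds for $i<k$, and case (ii) applies to the last block. We obtain a self-consistent estimate whose only zero is at $(3k,3k+1)$. The edges spanning this cell carry flow $g+1/2$, so its multiplier is $-n\theta/2$.

Finally, let $D_k'$ be the data obtained by exchanging the times of $a_k$ and $b_k$. The same vector is self-consistent for $D'_k$. The spanning flow is now $f+1/2$, and the multiplier is $n\theta/2$. These facts give our first theorem.

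**Theorem 1** *For $D_k$ all masses of the MLE are positive, and the cell $(3i,3i+1)$ has mass less than $(32/n)16^{-2^i}$, for $i=0,\dots,k$. There is a self-consistent estimate other than the MLE whose only nonzero multiplier $\mu$ satisfies*

$$-2n\,16^{-2^k}<\mu<0.$$

*That estimate is the MLE for $D_k'$, where the corresponding multiplier is $-\mu$.*

No data set does essentially worse. The next result is proved in Appendix A.

**Theorem 2** *For any $n$ intervals and any self-consistent estimate, $n!\,p_j$ and $n!\,\mu_j$ are algebraic integers of degree at most $2^n$. Every positive mass is at least $(n!)^{-2^n}$, and every nonzero multiplier is at least $(2n^2\,n!)^{-2^n}$ in absolute value.*

Let $\delta_n$ be the smallest positive mass of an MLE from $n$ intervals. Observations that cover every cell do not change the MLE, so we may add them to $D_k$ to reach any larger sample size. The two theorems then give

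$$\frac n8-O(1)\le\log_2\log_2(1/\delta_n)\le n+O(\log n).$$

We have not determined the best coefficient of $n$.

The ties in $D_k$ are inessential. Moving each endpoint less than $1/3$ towards the middle of its own interval leaves $\mathbf A$ unchanged. The pattern can therefore arise by chance, and it does when inspections are frequent.

**Theorem 3** *Fix $\lambda>0$. Let the $n$ failure times be independent and uniform on $(0,1)$. Inspect each individual at the points of an independent Poisson process of rate $\lambda n$ on $(0,\infty)$. There are constants $0<c<C$, depending on $\lambda$, such that with probability tending to one the smallest positive mass of the MLE lies between $\exp(-n^C)$ and $\exp(-n^c)$.*

The proof is in Appendix B. It makes no claim about an inspection process held fixed as $n$ grows.

## 4 Computation

Masses this small have no visible effect on the estimated distribution function. They matter when one reports the support, or claims that a self-consistent estimate is the MLE. By Theorems 1 and 2, there is a tolerance depending only on $n$ that separates zero from nonzero masses and multipliers, but it must be doubly exponentially small.

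They also govern the local speed of the EM algorithm. Let $\mathbf H=\mathbf A'\operatorname{diag}(\eta_i^{-2})\mathbf A$. When $\hat{\mathbf p}$ has no zeros, the derivative of the EM step there is $\mathbf I-\operatorname{diag}(\hat{\mathbf p})\mathbf H/n$. This is similar to a symmetric matrix with diagonal entries $1-\hat p_jH_{jj}/n$, and $H_{jj}\le nd_j=n^2$. For $D_k$ it therefore has an eigenvalue in $(1-32\cdot16^{-2^k},1)$.

One might hope to find the zeros by some other method. A *straight-line program* starts from the integer $1$ and at each step adds, subtracts or multiplies two earlier values. PosSLP is the problem of deciding whether its last value is positive. An oracle for PosSLP allows any polynomial number of exact rational operations and comparisons to be simulated in polynomial time (Allender et al., 2009). To our knowledge PosSLP is not known even to lie in NP.

**Theorem 4** *Given a list of $n$ intervals with rational endpoints and a cell $j$, consider the problem of deciding whether $\hat p_j>0$.*

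*(a) PosSLP has a polynomial time many-one reduction to this problem, with repeated intervals listed separately.*

*(b) The support of the MLE can be found with a number of exact rational operations and comparisons that is polynomial in $n$.*

*Hence the problem is equivalent to PosSLP under polynomial time Turing reductions.*

The proof is in Appendix C. The algorithm in (b) begins, as Gentleman and Geyer do, by discarding small masses. It then restores the wrongly discarded cells one at a time.

## 5 Example

Table 1 lists $D_5$. It has 43 observations and 17 cells, so it is about the size of the breast cancer data analysed by Gentleman and Geyer, with 46 observations and 14 cells. It could come from monthly visits with at most two missed in succession.

Table 1: The Data $D_5$

| Observed once | Observed twice |
|---|---|
| (0,1), (0,2), (1,2) | (0,3), (1,3), (2,4) |
| (3,5), (4,5) | (3,6), (4,6), (5,7) |
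| (6,8), (7,8) | (6,9), (7,9), (8,10) |
| (9,11), (10,11) | (9,12), (10,12), (11,13) |
| (12,14), (13,14) | (12,15), (13,15), (14,16) |
| (15,17), (16,17) | |

All 17 masses are positive. Table 2 gives the bounds of Theorem 1 for five of them.

Table 2: Upper Bounds on Positive Masses

| Cell | (3,4) | (6,7) | (9,10) | (12,13) | (15,16) |
|---|---|---|---|---|---|
| Bound | $3.0\cdot10^{-3}$ | $1.2\cdot10^{-5}$ | $1.8\cdot10^{-10}$ | $4.1\cdot10^{-20}$ | $2.2\cdot10^{-39}$ |

Setting the last of these to zero and maximizing again gives a self-consistent estimate that violates the Kuhn-Tucker conditions by less than $2.6\cdot10^{-37}$. In the breast cancer data, by contrast, the multipliers of the empty cells all exceed 2. With 75 observations, $D_9$ has a positive mass below $2^{-2048}$, which is smaller than every positive double precision number.

## A Proof of the Lower Bound

Let $\mathbf p$ be self-consistent, and let $0=x_0<\dots<x_r=1$ be its distinct cumulative sums. Each observation is an edge on $\{0,\dots,r\}$, and $\Delta_ex$ is its probability. The graph is connected, by the remark preceding (1). Since $d_j=n$ on the support,

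$$\sum_e\frac{\Delta_ey}{\Delta_ex}=n(y_r-y_0)\qquad\text{for every }y.\tag{5}$$

*Conjugates.* Let $\mathcal X$ be the set of complex solutions $x$ of (5) with $x_0=0$, $x_r=1$ and all $\Delta_ex\ne0$. We recall the argument of Abrams and Kenyon (2017). Take $y$ to be the indicator of an interior vertex and conjugate the equation. This shows that $x$ at that vertex is the average of its neighbours with weights $|\Delta_ex|^{-2}$. By the maximum principle, $x$ is real with values in $[0,1]$.

Each element of $\mathcal X$ is a critical point of $\sum_e\log|\Delta_ex|$, which is strictly concave wherever the signs of the $\Delta_ex$ are fixed. Thus $\mathcal X$ has at most $2^n$ elements. Automorphisms of $\mathbb C$ permute them, so $p_j$ and $\mu_j$ are algebraic of degree at most $2^n$.

For $x\in\mathcal X$ and $0<c<1$, take $y_v=1_{[x_v>c]}$ in (5). The terms are nonnegative and sum to $n$. Choosing $c$ between the values at the ends of $e$ gives $|\Delta_ex|\ge1/n$. The conjugates of $p_j$ are therefore at most $1$ in absolute value, and those of $\mu_j$ at most $2n^2$.

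*Denominators.* In this step $|\cdot|$ denotes any nonarchimedean absolute value on the number field generated by $x$. List the distinct numbers among $1$ and the $|\Delta_ex|$ as $\rho_1>\dots>\rho_q$. Let $W_i$ count the edges with $|\Delta_ex|\ge\rho_i$.

Fix $i<q$. The relation $|x_u-x_v|\le\rho_{i+1}$ is an equivalence relation on the vertices. Choose a representative of each class, and let $y_v$ be the value of $x$ at the representative of $v$. If $|\Delta_ex|\le\rho_{i+1}$ then $\Delta_ey=0$. For the other $W_i$ edges,

$$\left|\frac{\Delta_ey}{\Delta_ex}-1\right|\le\frac{\rho_{i+1}}{\rho_i}.$$

If $\rho_i>1$, the vertices $0$ and $r$ are equivalent and $y_r-y_0=0$. Otherwise we take both as representatives, so that $y_r-y_0=1$. Equation (5) and the ultrametric inequality give

$$|W_i|\le\rho_{i+1}/\rho_i\quad\text{if }\rho_i>1,\qquad|n-W_i|\le\rho_{i+1}/\rho_i\quad\text{if }\rho_i\le1.$$

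Within each of these two families, the integers on the left are distinct members of $\{1,\dots,n\}$, so their product divides $n!$. Multiplying the inequalities gives $|n!|\le1/\rho_1$ and $|n!|\le\rho_q$. Since this holds for every such absolute value, $n!\,\Delta_ex$ and $n!/\Delta_ex$ are algebraic integers. Hence so are $n!\,\mu_j$ and, by connectedness, $n!\,p_j$.

*Conclusion.* A nonzero algebraic integer has norm at least one in ordinary absolute value. If its degree is at most $2^n$ and its conjugates are bounded by $B\ge1$, its absolute value is therefore at least $B^{1-2^n}$. Taking $B=n!$ and $B=2n^2\,n!$ proves Theorem 2. ∎

## B Proof for Random Samples

Multiply time by $n$. An observation is then $(X-E,X+E')\cap(0,\infty)$, where $X$ is uniform on $(0,n)$, the variables $E,E'$ are exponential with rate $\lambda$, and all three are independent. If a group of $\nu$ intervals is disjoint from the others, the likelihood factors. The masses in that group are $\nu/n$ times those of its own MLE.

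*Upper bound.* Let $1\le k\le\log n$, and place $\lfloor n/(3k+2)\rfloor$ disjoint windows of length $3k+2$ in $(0,n)$. Call a window *successful* if the observations meeting it are exactly the translate of $D_k$ to that window, with each endpoint moved inward by less than $1/3$.

For $0<u<v<n$ the endpoints have density $n^{-1}\lambda^2(v-u)e^{-\lambda(v-u)}$. Each required type of interval thus has probability at least $c_1/n$. An interval meets the window with probability at most $(3k+2+2/\lambda)/n$. With $\nu=8k+3$, the probability of success is therefore at least

$$\frac{n!}{(n-\nu)!}\left(\frac{c_1}{2n}\right)^{\nu}\left(1-\frac{3k+2+2/\lambda}n\right)^n\ge e^{-C_1k}$$

for large $n$, where $c_1$ and $C_1$ depend only on $\lambda$.

Take $k=\lfloor c_2\log n\rfloor$ with $c_2>0$ small. The number $Y$ of successful windows then has mean at least $n^{2/3}$. Replacing one observation changes $Y$ by at most the number of windows met by the old or the new interval, and this number has bounded second moment. The Efron-Stein inequality gives $\operatorname{var}Y=O(n)$, so $P(Y>0)\to1$. By Theorem 1, a successful window contains a positive mass below $(32/n)16^{-2^k}$, which is at most $\exp(-n^c)$ for some $c>0$ and all large $n$.

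*Lower bound.* We show that every connected component of the union of the intervals contains $O(\log n)$ observations. Remove the truncation at zero. With probability tending to one, no left endpoint is below $-n$ and the sample is part of a Poisson sample of mean size $2n$. In terms of left endpoint and length $z$, the latter has intensity at most

$$2\lambda^2ze^{-\lambda z}\le2\lambda e^{-\lambda z/2}.$$

The observations can thus be included among the service intervals of an $M/M/\infty$ queue with arrival rate $4$ and service rate $\lambda/2$, started empty at time $-n$.

Outside a finite set of states, the jump chain of this queue moves up with probability at most $1/4$. The number served in a busy period therefore has an exponential tail. With probability tending to one, $O(n)$ busy periods begin before time $n$ and none serves more than $C_2\log n$ customers. Theorem 2, applied to each component, now bounds every positive mass below by $\exp(-n^C)$. ∎

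## C Proof of the Complexity Result

### C.1 Hardness

*Circuits of squares.* Let a straight-line program compute $N$. Represent each value as a difference of two positive integers. This gives a program $v_0=1,v_1,\dots,v_q$ of proportional length, using only addition and multiplication, with $v_q-v_{q-1}=2N-1$.

We convert it into a layered circuit with nodes $0,\dots,r$, numbered by increasing depth, and values

$$y_0=1,\qquad y_i=\sum_jc_{ij}y_j^2.\tag{6}$$

Here $j$ runs over the layer before $i$, and the $c_{ij}$ are integers with $\sum_j|c_{ij}|\le12$.

Put $K_0=1$ and $K_{d+1}=2K_d^2$. For $0\le d\le q$, layer $d+1$ holds $K_dv_a$ and $K_d(v_a+v_b)$ for all $a,b\le d$. Layer 1 consists of $y_0^2$ and $2y_0^2$. Each later layer is obtained from

$$K_{d+1}v_av_b=\{K_d(v_a+v_b)\}^2-(K_dv_a)^2-(K_dv_b)^2,$$

since each value required is a sum of at most four such products, with $v_0=1$ allowed as a factor. End with $y_r=K_{q+1}(v_q-v_{q-1})$ at depth $J=q+2$. Then $r=O(q^3)$, the $y_i$ with $i<r$ are positive integers, and $y_r$ is a nonzero integer that is positive exactly when $N>0$.

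*The network.* Give node $i$ a pair of vertices $(a_i,b_i)$ and the level $z_i=2\{i+(2r+1)i^2\}$. Give the sink the level $Z=z_r+1$. The sum $z_i+z_j$ determines $i+j$ and $i^2+j^2$, so the levels of the nodes and their midpoints are distinct integers.

For $c_{ij}\ne0$ put $w_{ij}=z_i-z_j$, and join pair $j$ to pair $i$ by a block with every edge repeated $Z|c_{ij}|w_{ij}^3$ times. Its output pair is $(a_i,b_i)$ if $c_{ij}>0$ and $(b_i,a_i)$ otherwise. Its middle vertex has level $(z_i+z_j)/2$. For $i\ge1$ define the integers

$$\sigma_i=2\sum_j|c_{ij}|w_{ij}+3\sum_j|c_{ji}|w_{ji},\qquad I_i=2\sum_j|c_{ji}|w_{ji}^2-2\sum_j|c_{ij}|w_{ij}^2.$$

With $B=1+\max_i(\sigma_i+|I_i|)$, the integers

$$\beta_i=(B-\sigma_i)(Z-z_i)+I_i,\qquad\gamma_i=(B-\sigma_i)z_i-I_i$$

are positive and satisfy

$$\beta_iz_i-\gamma_i(Z-z_i)=ZI_i,\qquad\beta_i+\gamma_i+Z\sigma_i=ZB.\tag{7}$$

Add $\beta_iz_i^2$ edges from each of $a_0,b_0$ to each of $a_i,b_i$. Add $2\gamma_i(Z-z_i)^2$ edges from each of $a_i,b_i$ to the sink. Call everything built so far the *circuit part*.

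In front of it place the network of $D_k$, with its sink and last two edges removed, so that its last pair serves as pair $0$. Here $k=J+k_0$ for an absolute constant $k_0$. The total number of edges is polynomial in $q$. Assign times by ordering the chain as in $D_k$ and the circuit part by level, with $a_i$ before $b_i$.

*The equilibrium is close to the levels.* Lemma 1 applies along the chain, because $a_0$ and $b_0$ have the same successors with the same multiplicities. Transform the equilibrium by an increasing affine map so that $x_{a_0}=-\delta$, $x_{b_0}=\delta$ and $x_t=Z$. Some edge leaving $b_0$ has at least $Z$ copies. Since the total flow was one, that edge had increment at least $Z$, so the map does not expand distances. By (4),

$$0<\delta<16^{1-2^k}.$$

Let $x^*$ assign to each vertex of the circuit part its level. Under $x^*$, one copy of a block of width $w$ takes flow $4/w$ from each input and delivers $4/w$ to each output. By the first equation in (7), $x^*$ conserves flow except at $a_0,b_0,t$. So does $x$. Subtracting the conservation equations shows that, at every other vertex, $x-x^*$ is the average of its neighbouring values with weights $1/(\Delta_ex\,\Delta_ex^*)$. The maximum principle gives

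$$|x_v-x_v^*|\le\delta\quad\text{throughout the circuit part}.\tag{8}$$

*The gaps follow the circuit.* Consider a block whose pairs have centres $w$ apart and half gaps $\varepsilon,\varepsilon'$. Maximized over the middle vertex, its log likelihood is

$$\phi(w,\varepsilon,\varepsilon')=2\log\{(w-\varepsilon')^2-\varepsilon^2\}+\max_{|\varepsilon|<u<w+\varepsilon'}\{\log(u^2-\varepsilon^2)+2\log(w+\varepsilon'-u)\}.$$

By the implicit function theorem $\phi$ is analytic near $(1,0,0)$. It is even in $\varepsilon$, and scaling all its arguments by the same factor only adds a constant. At $\varepsilon=0$ the maximizer is $u=(w+\varepsilon')/2$. Hence

$$\phi=\text{const}+4\log(w^2-\varepsilon'^2)-\varepsilon^2\left\{\frac2{(w-\varepsilon')^2}+\frac4{(w+\varepsilon')^2}\right\}+\frac{\varepsilon^4}{w^4}R\!\left(\frac\varepsilon w,\frac{\varepsilon'}w\right)$$

for a fixed analytic function $R$. For $w\ge1$ and $|\varepsilon|,|\varepsilon'|\le\delta$ it follows that

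$$\frac{\partial\phi}{\partial\varepsilon}=-\frac{12\varepsilon}{w^2}\{1+O(\delta)\},\qquad\frac{\partial\phi}{\partial\varepsilon'}=-\frac{8\varepsilon'}{w^2}\{1+O(\delta)\}+\frac{4\varepsilon^2}{w^3}\{1+O(\delta)\},$$

with absolute constants. By (8), the same formulas hold with $w_{ij}$ in place of the actual width.

Let $\varepsilon_i$ now denote the half gap at node $i$, so that $\varepsilon_0=\delta$. For $i\ge1$ the derivative of the log likelihood with respect to $\varepsilon_i$ vanishes. Up to a factor $1+O(\delta)$ in each term, the blocks contribute $-4Z\sigma_i\varepsilon_i+4Z\sum_jc_{ij}\varepsilon_j^2$ and the added edges contribute $-4(\beta_i+\gamma_i)\varepsilon_i$. All the coefficients of $\varepsilon_i$ have the same sign, so the second equation in (7) gives

$$\varepsilon_i=B^{-1}\sum_jc_{ij}\{1+O(\delta)\}\varepsilon_j^2.$$

For a node at depth $d$ write $\varepsilon_i=B(\delta/B)^{2^d}u_i$. Then $u_0=1$, and the $u_i$ satisfy (6) with a relative error at most $C\delta\le1$ in each coefficient. By induction, $|u_i|$ and $|y_i|$ are at most $U_d=24^{2^d-1}$. If $e_d$ is the largest value of $|u_i-y_i|$ at depth $d$, then

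$$e_{d+1}\le24U_de_d+12C\delta U_d^2,\qquad\text{so}\qquad e_d\le Cd\,\delta\,U_d.$$

For a sufficiently large $k_0$ this is less than one for all $d\le J$. Thus $\varepsilon_i$ has the sign of $y_i$.

*Conclusion.* By Lemma 1, (8) and these signs, the equilibrium increases across every cell except possibly $(a_r,b_r)$. If $N>0$ it increases there too. It then gives the MLE, and that cell has positive mass.

If $N\le0$ the equilibrium decreases across $(a_r,b_r)$. Were the MLE to give that cell positive mass, a small step from the MLE towards the equilibrium would be feasible and would increase the likelihood. So the mass is zero. This proves (a).

### C.2 An Algorithm

We use proximity to identify one variable at a time, in the manner of Tardos (1986). Assume $n\ge2$, and put $K=144n^8$ and $\tau=(n!)^{-2^n}$. The number $\tau$ can be computed in $O(n)$ operations.

*Local estimates.* On the ball $\mathcal B$ of radius $1/(2n^2)$ about $\hat{\mathbf p}$ we have $1/(2n)\le\eta_i\le3/2$. By (1) and $\|\mathbf A\|\le n$, the eigenvalues of $\mathbf H$ on $\mathcal B$ lie in $[1/(9n^2),4n^4]$, and $\mathbf H$ has Lipschitz constant at most $16n^6$. Two standard consequences follow.

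First, a gradient step of size $1/(4n^4)$ from a point of $\mathcal B$, followed by projection onto the simplex, multiplies the distance to $\hat{\mathbf p}$ by at most $1-1/K$. The projection needs only sorting and rational operations. Second, suppose that the restriction of $l$ to an affine subspace has a stationary point in $\mathcal B$. A Newton step in that subspace, from a point of $\mathcal B$, turns an error $e$ into at most $Ke^2$.

*The starting point.* Run EM from the uniform vector. As in Csiszár and Tusnády (1984), Jensen's inequality with weights $\alpha_{ij}/(n\hat\eta_i)$ gives

$$\sum_j\hat p_j\log\{d_j(\mathbf p)/n\}\ge\{l(\hat{\mathbf p})-l(\mathbf p)\}/n.$$

Along the iteration the left sides telescope to at most $\log m$, and $l$ does not decrease. After $T$ steps the likelihood gap is therefore at most $n^2/T$. On the simplex $\eta_i\le1$, so by (1) the gap is at least $\|\mathbf p-\hat{\mathbf p}\|^2/(8n^2)$. Thus $8n^4K^6$ steps give a point $\mathbf p^\circ$ within $K^{-3}$ of $\hat{\mathbf p}$. The set $S=\{j:p_j^\circ>K^{-3}\}$ is nonempty and contained in the support.

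*One round.* Suppose that $S$ contains this initial set and is contained in the support. If it contains every cell, stop. Otherwise let $M=\max_{j\notin S}\hat p_j$, which is at most $2K^{-3}$. Let $P_S$ be the affine space of vectors that sum to one and vanish outside $S$.

Moving the mass outside $S$ to one cell of $S$ turns $\hat{\mathbf p}$ into a point of $P_S$ at distance at most $2nM$. Also $\nabla l(\hat{\mathbf p})$ is orthogonal to $\mathbf p-\hat{\mathbf p}$ for every $\mathbf p\in P_S$, because $d_j=n$ on the support. By the eigenvalue bounds, the maximizer $\mathbf p^S$ of $l$ on $P_S\cap\mathcal B$ satisfies

$$\|\mathbf p^S-\hat{\mathbf p}\|\le6n^3\cdot2nM.$$

It is interior to $\mathcal B$, and hence stationary in $P_S$.

Move the mass of $\mathbf p^\circ$ outside $S$ in the same way. The resulting point is within $27n^4K^{-3}\le K^{-2}$ of $\mathbf p^S$. From it, $2n$ Newton steps in $P_S$ stay in $\mathcal B$ and reduce the error below $\tau$. The distance to $\hat{\mathbf p}$ is then at most $KM+\tau$. A further $K^2$ projected gradient steps give a vector $\mathbf q$ with

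$$\|\mathbf q-\hat{\mathbf p}\|\le(M+\tau)/8.$$

Let $j$ maximize $q_j$ outside $S$. If $M=0$, then $q_j\le\tau/8$. If $M>0$, Theorem 2 gives $M\ge\tau$, so the error is at most $M/4$. In that case $q_j\ge3M/4>\tau/2$ and $\hat p_j\ge M/2$.

We therefore stop if $q_j\le\tau/2$, and otherwise add $j$ to $S$. After at most $m$ rounds, $S$ is the support. This proves (b). ∎
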